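# Decentralized Secure Aggregation with Keys from the Wrong Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation (DSA), $K$ users compute the sum of their private inputs by broadcasting, and no user colluding with up to $T$ others may learn more. The optimal scheme masks the inputs with zero-sum keys from the input field and spends one key bit per input bit. We ask what the same keys are worth if they were dealt over $\mathbb F_p$ and the inputs lie in a field of characteristic $\ell\ne p$. The entropies of the keys do not register this change, but the key rate does. We show that one-round perfect aggregation becomes impossible at every key length. With unlimited interaction, exact recovery and vanishing leakage, one key symbol protects at most $g(p/K)$ input bits, where $g(x)=(1+x)\log(1+x)-x\log x$. The proof uses the slice-rank method from the cap-set problem. A two-round scheme attains this bound asymptotically when $\log K\ll p\ll K\ell$ and a constant fraction of the users is honest. For every $T$, the optimal key rate is $K^{1+o(1)}$ when $p$ is fixed, and $\Theta(1+\log K/\log\ell)$ when $p=\Omega(K\ell)$.

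## I. Introduction

Federated learning trains a model from updates computed on private data. Because an update can expose the data behind it, secure aggregation is used to release only the sum of the updates [2]. Zhao and Sun [3] found the information-theoretic cost of this task in a network with a server.

Zhang et al. [1] treated the serverless case, where every user needs the sum. In their optimal scheme, a dealer hands out keys with $Z_1+\cdots+Z_K=0$, and User $k$ broadcasts $W_k+Z_k$. One key both hides its holder's input and unlocks the sum, which saves a factor $K$ over running a server-based scheme for each user. Later work covers groupwise keys [4], regular graphs [5], dropouts [6], keys generated by the users [7], and interactive summation [8]. Chou et al. [9] showed that optimal keys must form a ramp secret sharing scheme, and Hayashi and Koshiba [10] studied zero-sum randomness as a general resource.

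Changing the modulus of shared randomness has been studied from other angles. Share conversion [11], [12] allows only local operations, and the modulus conversion of [13] assumes an honest majority. Secure reductions with zero or one message [14], [15] concern pairs of correlated variables. Computation over mismatched channels [16] has no secrecy requirement. None of these gives the amount of key consumed when $K$ users may talk freely.

This paper studies that quantity. The keys of [1] are dealt offline, possibly before the input alphabet is chosen. A secret key shared by two parties can be recoded into any alphabet with no asymptotic loss. *Is the same true of zero-sum keys?* Per bit, they have the same joint entropies over every field, so a converse that depends only on these entropies cannot show a loss. We show that there is a loss and that, for small key fields, it cancels the factor-$K$ saving up to logarithmic terms.

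### A. Summary of Contributions

- A slice-rank lower bound on the key rate that holds for all interactive, nonlinear and randomized schemes. A second bound, based on sumset entropy, also tolerates a vanishing error probability.
- A two-round scheme that matches the first bound in its leading constant over a wide range of fields. It is order-optimal above that range and optimal up to polylogarithmic factors below it.
- A proof that mismatched keys are useless in the one-round, perfectly secure model of [1].

*Paper Organization.* Sections II and III give the model and the results. Section IV contains the scheme, Section V the converses, and Section VI the open questions.

*Notation.* Logarithms are binary, and $[K]=\{1,\dots,K\}$. For a nonnegative integer vector $v$, $|v|$ is the sum of its entries. The function
$$g(x)=\log(1+x)+x\log(1+1/x)$$
is the entropy of a geometric variable on $\{0,1,\dots\}$ with mean $x$, and no variable on this set with mean at most $x$ has larger entropy. It is increasing and concave, with $g'(x)=\log(1+1/x)$.

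## II. Problem Statement

There are $K\ge3$ users. Their inputs $W_k$ are independent and uniform on $A=\mathbb F_q^L$, where $q$ is a power of the prime $\ell$. Their keys $Z_k\in\mathbb F_p^n$, where $p\neq\ell$ is prime, are uniform subject to $\sum_kZ_k=0$ and are independent of the inputs. Write
$$S=\sum_kW_k,\qquad \Lambda=L\log q,\qquad \kappa=n\log p .$$

Each user also has unlimited independent discrete randomness. Let $\mathcal C_{\mathcal U}$ collect the inputs, keys and private randomness of the users in $\mathcal U$. A scheme is a finite sequence of broadcasts, each determined by the sender's $\mathcal C_{\{k\}}$ and the earlier broadcasts. With $X$ denoting the transcript, we require
$$\text{[Recovery]}\qquad H(S\mid X,\mathcal C_{\{k\}})=0,\qquad k\in[K].\tag{1}$$

**Security model.** Users are honest but curious, and each may collude with up to $T\le K-3$ others. At least $h=K-T-1\ge2$ users therefore stay outside any coalition. For a leakage level $\delta\ge0$, we require
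$$\text{[Security]}\qquad I(X;W_{1:K}\mid S,\mathcal C_{\mathcal U})\le\delta\Lambda,\qquad 1\le|\mathcal U|\le T+1.\tag{2}$$

**Performance metrics.** The individual key rate is $R_Z=\kappa/\Lambda$, and the source key rate is $(K-1)R_Z$. Let $R_Z^*$ be the infimum of the numbers $R$ such that, for every $\delta>0$, some scheme satisfies (1), (2) and $R_Z\le R$. Communication is not charged. With keys from the input field, the rate would be $1$ [1].

*Remark 1 (Detected Failures).* Allowing a public declaration of failure with vanishing probability does not change $R_Z^*$. After a failure the users can broadcast their inputs, which adds $o(\Lambda)$ leakage. Thus (1) only forbids the output of a wrong sum.

## III. Main Result

Define
$$\Gamma_{p,K}=\min_{0<y\le1}\frac{1+y+\cdots+y^{p-1}}{y^{(p-1)/K}}.$$
The quotient equals $p$ and has positive derivative at $y=1$, so $\Gamma_{p,K}<p$.

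**Theorem 1.** *For all $K\ge3$, $0\le T\le K-3$ and $p\ne\ell$,*
$$R_Z^*\ \ge\ \frac{\log p}{\log\Gamma_{p,K}}\ \ge\ \frac{\log p}{g(p/K)}.\tag{3}$$
*For $K\ge4$ there is also the bound*
$$R_Z^*\ \ge\ c_0\,\frac{\log K}{\log\min\{p,\ell\}},\tag{4}$$
*with an absolute constant $c_0>0$. Bound (4) remains true if recovery may err with probability $\delta$.*

**Theorem 2.** *Let $K\to\infty$, with $p$, $q$ and $T$ allowed to depend on $K$.*

*(a) In all cases $R_Z^*=O(K\log K/\log h)$. Hence $R_Z^*=K^{1+o(1)}$ whenever $p=K^{o(1)}$.*

*(b) If $p/\log K\to\infty$, $p/(K\ell)\to0$ and $h\min\{1,p/K\}\to\infty$, then*
$$R_Z^*=(1+o(1))\,\frac{\log p}{g(p/K)}.$$

*(c) If $p=\Omega(K\ell)$, then $R_Z^*=\Theta(1+\log K/\log\ell)$.*

**Theorem 3.** *For any $n,L\ge1$, no scheme in which each message depends only on its sender's $\mathcal C_{\{k\}}$ satisfies (1) and (2) with $\delta=0$, even for $T=0$.*

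The upper bounds are proved in Section IV, and the lower bounds and Theorem 3 in Section V. The theorems have the following implications.

*1) The Three Regimes:* Suppose $h=\Omega(K)$. The last condition of (b) then follows from the first, and every sequence of field pairs has a subsequence in one of the mismatched rows of Table I.

**Table I. Key rates for $h=\Omega(K)$**

| Key field | Optimal individual key rate |
|---|---|
| The input field [1] | $1$ |
| $p=O(\log K)$ | between $\log p/g(p/K)$ and $O(K)$ |
| $\log K\ll p\ll K\ell$ | $(1+o(1))\log p/g(p/K)$ |
| $p=\Omega(K\ell)$ | $\Theta(1+\log K/\log\ell)$ |

*2) Size of the Loss:* The loss is strict for all parameters. For $K=p=3$, the cap-set constant $\Gamma_{3,3}\approx2.755$ gives $R_Z^*>1.08$. For $1000$ users with binary keys and any odd $q$, bound (3) gives $R_Z^*>87$. If $p\sim K$ and $h,\ell\to\infty$, a key symbol of about $\log K$ bits protects only $g(1)=2$ input bits in the limit.

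*3) Comparison with Pairwise Keys:* The obvious remedy turns the zero-sum keys into pairwise keys, at rate $K(K-1)/h$ (Appendix A). This is at least $K$ for every $p$, and it is quadratic under maximal collusion. There, Theorem 2(a) gives $O(K\log K)$.

## IV. Achievable Scheme

The keys are used to add random *integer* vectors, because an integer sum can be reduced modulo $\ell$.

### A. Motivating Example

**Example 1.** Let $K=p=3$ and $q=2$. User $k$ draws a fair bit $e_k$ and broadcasts $Z_k+e_k \bmod 3$ and $W_k+e_k\bmod 2$. With $Z_3$, User 3 finds $e_1+e_2$ modulo 3, and hence as an integer. Its parity unlocks $W_1+W_2$. If $e_1+e_2=1$, then $e_1$ stays hidden, and otherwise it is exposed. So half a secret bit survives per key symbol, and these bits can be collected by hashing a long block. ◊

Two difficulties arise for large $K$. First, the integer sum may wrap around modulo $p$. Wraps can only lower the total weight of a nonnegative vector, so we count them exactly and repair them. This use of weights comes from sum-free set constructions [20].

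Second, all users must apply the same linear hash, as in Körner–Marton coding [23]. Every linear combination of their vectors other than a multiple of the sum must therefore stay unpredictable. We ensure this with an occasional large noise term. Drawing secrecy from not knowing who contributed what is in the spirit of [24].

### B. General Scheme

Fix $\mu,\nu>0$ and $\theta\in(0,1]$. Let $E_k=G_k+B_kG_k'$, where $G_k$ and $G'_k$ are geometric with means $\mu$ and $\nu$, $B_k$ is Bernoulli$(\theta)$, and all these variables are independent. Put
$$\lambda=K(\mu+\theta\nu),\qquad \varepsilon=\mathbb E\Big\lfloor\frac{E_1+\cdots+E_K}{p}\Big\rfloor,$$
$$\mu_\ell=\mathbb E\lfloor G_1/\ell\rfloor=\frac1{(1+1/\mu)^\ell-1}\le\min\{\mu/\ell,\mu^2\},$$
$$\beta=\big(1-(1-\theta)^h\big)\big(g(\mu)-g(\mu_\ell)-\mu\log(1+1/\nu)\big).$$

**Proposition 1.** *If $\beta>2Kg(2\varepsilon)$, then*
$$R_Z^*\le\frac{\min\{\log p,\ 2g(2\lambda)\}}{\beta-2Kg(2\varepsilon)}.\tag{5}$$

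To prove it, let the block length $N$ grow with all other parameters fixed. By subadditivity of entropy, the set $\mathcal B(t)=\{v\in\mathbb Z_{\ge0}^N:|v|\le tN\}$ has at most $2^{Ng(t)}$ elements. A random linear map into a space of at least $M^2$ elements is injective on $M$ given vectors with positive probability. We can therefore choose the first two of the following matrices.

- $P\in\mathbb F_p^{n\times N}$ is injective on the vectors of $\mathcal B(2\lambda)$ with entries below $p$. Here $n=\min\{N,\lceil2Ng(2\lambda)/\log p\rceil\}$, and $P$ is the identity if $n=N$.
- $Q\in\mathbb F_r^{1\times N}$ is injective on $\mathcal B(2\varepsilon)$. Here $r$ is a prime between $2^{2Ng(2\varepsilon)}$ and four times that number, so $r>\max\{p,2\varepsilon N\}$ for large $N$.
- $\Phi\in\mathbb F_\ell^{L'\times N}$ is chosen in the security proof. We identify $A$ additively with $\mathbb F_\ell^{L'}$.

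Each matrix acts on an integer vector after reduction modulo its own prime. User $k$ draws $e_k$ with $N$ independent entries distributed as $E_k$, and broadcasts
$$X_k=\big(Z_k+Pe_k,\ \ \min\{|e_k|,N^2\},\ \ Qe_k,\ \ W_k+\Phi e_k\big).\tag{6}$$

**Input Sum Recovery.** Write $\sigma=\sum_ke_k=\rho+pc$, with the entries of $\rho$ in $\{0,\dots,p-1\}$. Every user proceeds as follows.

1. The second components of (6) show whether $|\sigma|\le2\lambda N$, and if so they give $|\sigma|$. The first components add up to $P\rho$, which then determines $\rho$.
2. The user computes $|c|=(|\sigma|-|\rho|)/p$ and tests whether $|c|\le2\varepsilon N$. If so, $Qc=p^{-1}(Q\sigma-Q\rho)$ determines $c$, and hence $\sigma$.
3. Subtracting $\Phi\sigma$ from the sum of the fourth components gives $S$.

If a test fails, all users broadcast their inputs in a second round. Thus (1) holds. The tests compare i.i.d. sums with exponential tails to twice their means, so the second round has probability $2^{-\Omega(N)}$.

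**Performance.** For small $\zeta>0$, set $\gamma=2Kg(2\varepsilon)+\zeta$ and $L=\lfloor N(\beta-\gamma-\zeta)/\log q\rfloor$. As $N\to\infty$ and then $\zeta\to0$, the key rate tends to the right side of (5).

**Proof of Security.** Fix a coalition $\mathcal U$, let $\mathcal H=[K]\setminus\mathcal U$, and fix $j_1\in\mathcal H$. Put
$$V=(E_k\bmod\ell)_{k\in\mathcal H\setminus\{j_1\}},\qquad O=\sum_{k\in\mathcal H}E_k.$$
The first lemma shows that every linear function of $V$ keeps its share of entropy when $O$ is known.

**Lemma 1.** *If the matrix $D$ over $\mathbb F_\ell$ has $d\ge1$ rows and rank $d$, then $H(DV\mid O)\ge d\beta$.*

*Proof.* Let $D_k$ be the columns of $D$, and set $D_{j_1}=0$. Condition on all the $B_k$. With probability at least $1-(1-\theta)^h$, some $j\in\mathcal H$ has $B_j=1$. The differences $D_k-D_j$, $k\in\mathcal H$, span $\mathbb F_\ell^d$, so some set $\mathcal P\subseteq\mathcal H\setminus\{j\}$ of size $d$ indexes a basis.

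Condition further on all geometric variables except $G_j'$ and $(G_k)_{k\in\mathcal P}$. Now $O$ is equivalent to $O'=G'_j+\sum_{k\in\mathcal P}G_k$, and $DV-D_jO=\sum_k(D_k-D_j)E_k$ is equivalent to $(G_k\bmod\ell)_{k\in\mathcal P}$. The remaining conditional entropy is at least
$$dH(G_1\bmod\ell)-I\big((G_k)_{k\in\mathcal P};O'\big)\ \ge\ d\big(g(\mu)-g(\mu_\ell)\big)-\big(g(\nu+d\mu)-g(\nu)\big).$$
By concavity the last bracket is at most $d\mu\log(1+1/\nu)$. Averaging over the $B_k$ proves the claim. ∎

The second lemma extracts this entropy with one common matrix.

**Lemma 2.** *Let the rows of $\mathbf V$ and the entries of $\mathbf O$ be $N$ independent copies of $(V,O)$. Let $J$ be any random variable with at most $2^{N\gamma}$ values, and let $\Phi$ be uniform and independent of all these. Then the law of $\Phi\mathbf V$ given $(\Phi,\mathbf O,J)$ has expected total variation distance $2^{-\Omega(N)}$ from uniform.*

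*Proof.* Call an outcome typical if, for every $D$ as in Lemma 1, the value of $\mathbf VD^{\mathsf T}$ has probability at most $2^{-Nd(\beta-\zeta/2)}$ given $\mathbf O$. The negative logarithm of this probability is a sum of $N$ nonnegative i.i.d. terms with mean at least $d\beta$. There are finitely many $D$, so by the Chernoff bound the atypical outcomes have probability $2^{-\Omega(N)}$.

Fix $\mathbf O=o$. Let $u_j(v)=\Pr(\mathbf V=v,J=j,\text{typical}\mid o)$, with total mass $m_j$. Let $\Delta_j$ be the $\ell_1$ distance between the image of $u_j$ under $\Phi$ and the uniform measure of mass $m_j$. Cauchy–Schwarz and Parseval give
$$\Delta_j^2\le\sum_{M\ne0}|\hat u_j(\Phi^{\mathsf T}M)|^2,\qquad \hat u_j(F)=\sum_vu_j(v)e^{2\pi i\langle F,v\rangle/\ell},$$
where $M$ ranges over the $L'\times(|\mathcal H|-1)$ matrices.

A matrix $M$ of rank $d$ factors as $M'D$, where $M'$ has $d$ independent columns, so that $\Phi^{\mathsf T}M'$ is uniform. The mean of its term is therefore
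$$\sum_yu_j\big(\{v:vD^{\mathsf T}=y\}\big)^2\le m_j2^{-Nd(\beta-\zeta/2)}.$$
For each $D$ there are at most $\ell^{L'd}\le2^{Nd(\beta-\gamma-\zeta)}$ choices of $M'$. Hence $\mathbb E\Delta_j^2=O(m_j2^{-N(\gamma+\zeta/2)})$. Since $\sum_j\sqrt{m_j}\le2^{N\gamma/2}$, we get $\mathbb E\sum_j\Delta_j=O(2^{-N\zeta/4})$. ∎

Apply Lemma 2 with $\mathbf O=\sum_{k\in\mathcal H}e_k$ and with $J$ consisting of the second and third components sent by $\mathcal H$. This $J$ has at most $((N^2+1)r)^K\le2^{N\gamma}$ values for large $N$. By averaging, one fixed $\Phi$ makes the distance exponentially small for all coalitions.

Given $\mathcal C_{\mathcal U}$, all inputs and all $e_k$, the first components sent by $\mathcal H$ are uniform subject to having sum $P\mathbf O-\sum_{k\in\mathcal U}Z_k$. They thus reveal nothing beyond $\mathbf O$. The pair $(\mathbf O,J)$ is independent of the inputs and of $\mathcal C_{\mathcal U}$. The fourth component of User $j_1$ is determined by the other fourth components together with $S$, $\mathbf O$ and $\mathcal C_{\mathcal U}$. Consequently
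$$I(X;W_{1:K}\mid S,\mathcal C_{\mathcal U})\le(|\mathcal H|-1)\Lambda-H(\Phi\mathbf V\mid\mathbf O,J)+K\Lambda\,2^{-\Omega(N)},$$
where the last term covers the second round. As $\Lambda=O(N)$, continuity of entropy shows that the right side tends to $0$. So even the unnormalized leakage vanishes, and Proposition 1 is proved.

### C. Choice of Parameters

We first bound the frequency of wraps.

**Lemma 3.** *Let $0<\eta<1/2$ and $t>0$. If $t\max\{1,\mu,\nu\}\le\eta$ and $\lambda\le(1-2\eta)p$, then $\varepsilon\le1/(e^{\eta pt/2}-1)$.*

*Proof.* We have
$$\mathbb E(1+t)^{E_k}=\Big(1+\frac{\mu t}{1-\mu t}\Big)\Big(1+\frac{\theta\nu t}{1-\nu t}\Big)\le\exp\frac{(\mu+\theta\nu)t}{1-\eta}.$$
Thus $\mathbb E(1+t)^{\sum E_k}\le e^{(1-\eta)pt}$, while $(1+t)^p\ge e^{(1-\eta/2)pt}$. Markov's inequality gives $\Pr(\sum_kE_k\ge jp)\le e^{-j\eta pt/2}$ for $j\ge1$. Summing over $j$ finishes the proof. ∎

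*1) Proof of Theorem 2(a):* Take $\mu=K^{-4}$, $\theta=1/h$ and $\nu=h\mu$, so that $\lambda=2K^{-3}$. Since $\mathbb E[E_k(E_k-1)]=(4+2h)\mu^2$, we have $\varepsilon\le\mathbb E\binom{\sum E_k}{2}=O(K^{-6})$. Hence $2Kg(2\varepsilon)=o(\mu)$. Also
$$\beta\ge(1-e^{-1})\Big(\mu\log\frac{h(1+\mu)}{1+h\mu}-g(\mu^2)\Big)=\Omega(\mu\log h).$$
As $g(2\lambda)=O(K\mu\log K)$, (5) gives $O(K\log K/\log h)$. For $p=K^{o(1)}$, (3) gives the lower bound $K^{1-o(1)}$.

*2) Proof of Theorem 2(b):* Fix $0<\eta<1/4$, and take
$$\mu=(1-3\eta)p/K,\qquad\nu=(1+\mu)/\eta,\qquad\theta=\eta\mu/\nu.$$
Then $\lambda\le(1-2\eta)p$, and Lemma 3 applies with $t=\eta/\nu$. Since $pt\ge\eta^2\min\{p,K\}/2$, we get $\varepsilon=K^{-\omega(1)}$. Eventually $g(\mu)\ge1/K$, so $2Kg(2\varepsilon)=o(g(\mu))$.

The three losses in $\beta$ are small:

- $h\theta=\eta^2h\mu/(1+\mu)\to\infty$, so $(1-\theta)^h\to0$.
- $\mu\log(1+1/\nu)\le\eta\,\frac{\mu\log e}{1+\mu}\le\eta\log(1+\mu)\le\eta g(\mu)$.
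- $g(\mu_\ell)=o(g(\mu))$. Along subsequences with $\mu\to0$, use $\mu_\ell\le\mu^2$. Along those with $\mu$ bounded below, use $\mu_\ell\le\mu/\ell\to0$.

By concavity $g(\mu)\ge(1-3\eta)g(p/K)$, so the denominator in (5) is at least $(1-4\eta-o(1))g(p/K)$. Letting $\eta\to0$ matches (3).

*3) Proof of Theorem 2(c):* Let $p\ge bK\ell$ for a constant $0<b\le1$. Take $\theta=1$ and $\mu=\nu=b\ell/100$. Lemma 3 with $\eta=1/4$ and $t=1/(4+4\mu)$ gives $\varepsilon=e^{-\Omega(K)}$.

The quantity $(1+100/(b\ell))^\ell$ increases with $\ell$, so $\mu_\ell\le(b/50)^2$. Since $g(y^2)\le\frac12\log(1+y)$ for $0<y\le1/50$,
$$\beta=\log(1+\mu)-g(\mu_\ell)\ge\tfrac12\log(1+\mu)=\Omega(\log\ell).$$
Finally $g(2\lambda)=O(\log(K\ell))$, and (5) gives the upper bound. The lower bound follows from (4) and $R_Z^*\ge1$.

## V. Converse: Lower Bounds on the Key Rate

All arguments in this section use (2) only for single users.

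### A. Infeasibility of One-Round Perfect Schemes

Suppose that a scheme as in Theorem 3 exists. Fix messages $x_1,\dots,x_{K-1}$ that occur together with positive probability, and define
$$f_{k,w}(z)=p^{-n}\Pr(X_k=x_k\mid W_k=w,Z_k=z).$$
The keys $Z_1,\dots,Z_{K-1}$ are independent. Given inputs $w_1,\dots,w_{K-1}$, the probability that these messages are sent and $Z_K=-z$ is therefore the convolution $(f_{1,w_1}*\cdots*f_{K-1,w_{K-1}})(z)$.

By perfect security at User $K$, this function depends only on $s=\sum_{k<K}w_k$. Call it $\pi_s$. By recovery at User $K$, the $\pi_s$ have disjoint supports, and they are not all zero.

Comparing the inputs $(s,0,0,\dots)$ and $(0,t,0,\dots)$ with $(s,t,0,\dots)$ and $(0,0,0,\dots)$ gives $\pi_s*\pi_t=\pi_{s+t}*\pi_0$. Since $\ell s=0$,
$$\pi_s^{*\ell}=\pi_0^{*\ell}\qquad\text{for all }s.\tag{7}$$

Extend the $\ell$-adic valuation from $\mathbb Q$ to $\mathbb R$ by Chevalley's extension theorem. Divide all the $\pi_s$ by one value $\pi_{s_0}(z_0)$ of least valuation, and pass to the residue field, which has characteristic $\ell$. There, $\pi_s^{*\ell}$ takes the value $\pi_s(z)^\ell$ at $\ell z$, because $z\mapsto\ell z$ is a bijection of $\mathbb F_p^n$. By (7), all the $\pi_s$ have the same reduction, and it is nonzero at $z_0$. This contradicts disjointness and proves Theorem 3.

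### B. Key Lemmas

From now on, User 1 appends its estimate of $S$ to the transcript. The notation $o(\Lambda)$ refers to $\delta\to0$ with $K$ fixed. Private randomness is independent across users, so the transcript has the usual product form
$$\Pr(X=x\mid w_{1:K},z_{1:K})=\prod_ka_k(x;w_k,z_k).\tag{8}$$

The first lemma says that the transcript leaves the inputs almost undetermined apart from their sum.

**Lemma 4.** *Under (1) and (2), $H(S\mid X)=0$ and $H(W_{1:K}\mid X,S)\ge(K-1-2\delta)\Lambda$. If recovery errs with probability at most $\delta$, both statements hold up to $o(\Lambda)$.*

*Proof.* For the original transcript, (2) gives $H(W_{1:K}\mid X,S,W_k)\ge(K-2-\delta)\Lambda$ for each $k$. Given $S,W_1,W_2$, the inputs have entropy at most $(K-3)\Lambda$. The case $k=2$ thus gives $H(W_1\mid X,S)\ge(1-\delta)\Lambda$, and adding the case $k=1$ gives the bound. Appending the estimate $\hat S$ costs at most $H(\hat S\mid S)$, and afterwards $H(S\mid X)\le H(S\mid\hat S)$. Both quantities vanish under (1), and otherwise they are $o(\Lambda)$ by Fano's inequality. ∎

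The next lemma is the core of the converse. In characteristic $p$, a tensor supported on a dense set of inputs with a fixed sum has large slice rank, *whatever its nonzero entries are*. The proof is an elementary form of Kempf's uniqueness argument [21]. Such stability arguments were connected with slice rank in [19], [22].

**Lemma 5.** *Let $\mathbb F$ be a field of characteristic $p$ that contains a primitive $\ell$-th root of unity. Let $\tau:A^K\to\mathbb F$ have support $\Omega\subseteq\{w:\sum_kw_k=s\}$. If subspaces $\mathcal E_k\subseteq\mathbb F^A$ satisfy*
$$\tau\in\sum_{k=1}^K\mathbb F^A\otimes\cdots\otimes\mathcal E_k\otimes\cdots\otimes\mathbb F^A,\tag{9}$$
*with $\mathcal E_k$ in position $k$, then $\sum_k\dim\mathcal E_k\ge|\Omega|/(K|A|^{K-2})$.*

*Proof.* A *cover* assigns to each $k$ a basis of $\mathbb F^A$ and weights $\omega_k\ge0$ on that basis, such that $\sum_k\omega_k(b_k)\ge1$ whenever $b_1\otimes\cdots\otimes b_K$ has a nonzero coefficient in $\tau$. Its *cost* is $\sum_{k,b}\omega_k(b)^2$. Giving weight 1 to a basis of $\mathcal E_k$ and weight 0 to an extension of it yields a cover of cost $\sum_k\dim\mathcal E_k$.

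*A cheapest cover exists.* The bases matter only through the pattern of nonzero coefficients, and there are finitely many patterns. For each pattern we minimize a squared norm over a closed set.

*Its filtrations are unique.* For $t\ge0$, put $\mathcal V_k(t)=\operatorname{span}\{b:\omega_k(b)\ge t\}$. The covering condition says
$$\tau\in\sum_{t_1+\cdots+t_K\ge1}\mathcal V_1(t_1)\otimes\cdots\otimes\mathcal V_K(t_K),$$
and the cost depends only on the dimensions of the $\mathcal V_k(t)$. A cover may therefore be rewritten in any bases adapted to its filtrations, meaning that each $\mathcal V_k(t)$ is spanned by basis vectors. Any two filtrations of a finite-dimensional space have a common adapted basis. So two cheapest covers can be written in the same bases. Their average weights again form a cover, which is strictly cheaper unless the weights agree.

*The filtrations consist of coordinate subspaces.* Let $\psi:A\to\mathbb F^\times$ be a character. Multiplying pointwise by $\psi$ in all $K$ factors sends $\tau$ to $\psi(s)\tau$, so it maps cheapest covers to cheapest covers. By uniqueness, $\psi\,\mathcal V_k(t)=\mathcal V_k(t)$. Because $p\ne\ell$, the characters span $\mathbb F^A$. Hence $\mathcal V_k(t)$ is closed under multiplication by every function, and so it is spanned by indicators of points.

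A cheapest cover can thus use the standard bases. Each value of $w_k$ occurs in at most $|A|^{K-2}$ points of $\Omega$, so
$$|\Omega|\le\sum_{w\in\Omega}\Big(\sum_k\omega_k(w_k)\Big)^2\le K|A|^{K-2}\sum_{k}\sum_{v\in A}\omega_k(v)^2\le K|A|^{K-2}\sum_k\dim\mathcal E_k.\qquad∎$$

For (4) we use three known facts about random variables in a finite abelian group. Let $d[\xi;\xi']=H(\xi-\xi')-\frac12H(\xi)-\frac12H(\xi')$, evaluated on independent copies.

- **Triangle inequality** [26, Prop. A.1]: $d[\xi;\xi]\le2d[\xi;\xi']$.
- **Dilation** [26, Lemma A.3]: for i.i.d. $\xi,\xi'$ and an integer $a\ge2$, $H(\xi-a\xi')-H(\xi)\le C\,d[\xi;\xi]\log a$, where $C$ is absolute.
- **Balog–Szemerédi–Gowers** [25, Appendix A]: for any pair $(U,V)$, the average over $y\sim U+V$ of $d[(U\mid U+V=y);(V\mid U+V=y)]$ is at most $3I(U;V)+2H(U+V)-H(U)-H(V)$.

The last lemma says that correlation between the two characteristics forces entropy to grow under addition. Its use of dilation adapts an idea of [27].

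**Lemma 6.** *Let $\xi=(Z,W)$ take values in $\mathbb F_p^n\times A$, and let $a=\min\{p,\ell\}$. Then $I(Z;W)\le C\,d[\xi;\xi]\log a$.*

*Proof.* Let $\xi'=(Z',W')$ be an independent copy. If $a=p$, then $\xi-a\xi'=(Z,W-pW')$. Multiplication by $p$ is invertible on $A$, so this has entropy at least $H(Z)+H(W)$. The case $a=\ell$ is symmetric. Now apply the dilation inequality. ∎

### C. Lower Bounds on the Key Rate

*1) Proof of (3):* By Lemma 4, there is a transcript $x$ for which the set $\Omega$ of possible input tuples has a constant sum and size $|\Omega|\ge|A|^{K-1-2\delta}$.

For each $k,w,z$, let $y_{k,w,z}$ be an indeterminate if $a_k(x;w,z)>0$, and zero otherwise. Let $\mathbb F$ be the field generated by these indeterminates over $\overline{\mathbb F}_p$, and define
$$\tau(w_1,\dots,w_K)=\sum_{z_1+\cdots+z_K=0}\ \prod_ky_{k,w_k,z_k}.$$
The nonzero terms are distinct monomials and cannot cancel. By (8), the support of $\tau$ is exactly $\Omega$.

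We now apply the polynomial method of [17], [18], in Tao's slice-rank form (see [19], [20]). In characteristic $p$,
$$\mathbf 1[z_1+\cdots+z_K=0]=\prod_{i=1}^n\big(1-(z_{1,i}+\cdots+z_{K,i})^{p-1}\big).$$
This polynomial has total degree at most $(p-1)n$, and degree at most $p-1$ in each variable. Each of its monomials has degree at most $(p-1)n/K$ in the variables of some user. Hence (9) holds with $\mathcal E_k$ spanned by the functions
$$w\mapsto\sum_zy_{k,w,z}\,z^\alpha,\qquad\alpha\in\{0,\dots,p-1\}^n,\quad|\alpha|\le(p-1)n/K.$$
For $0<y\le1$, the number of these $\alpha$ is at most the sum of $y^{|\alpha|-(p-1)n/K}$ over all of $\{0,\dots,p-1\}^n$. Minimizing over $y$ gives $\dim\mathcal E_k\le\Gamma_{p,K}^n$. Lemma 5 now yields
$$2^{(1-2\delta)\Lambda}\le K^2\,\Gamma_{p,K}^n.$$

Independent repetitions of a scheme satisfy (1) and (2) with the same $\delta$. Applying the inequality to many repetitions removes the factor $K^2$. Thus $R_Z\ge(1-2\delta)\log p/\log\Gamma_{p,K}$, which gives the first inequality in (3).

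For the second, put $m=(p-1)/K$ and $y=m/(1+m)$. Then $\Gamma_{p,K}\le y^{-m}/(1-y)=2^{g(m)}\le2^{g(p/K)}$.

*2) Proof of (4):* Let $Y_k=(Z_k,W_k)$. For $\mathcal I\subset[K]$, write $Y_{\mathcal I}=(Z_{\mathcal I},W_{\mathcal I})$ for the *sum* of the $Y_k$ over $\mathcal I$. For nonempty proper $\mathcal I$ we claim
$$H(W_{\mathcal I}\mid X)\ge\Lambda-o(\Lambda),\qquad H(W_{\mathcal I}\mid Z_{\mathcal I},X)=o(\Lambda).\tag{10}$$
The first claim follows from Lemma 4, because the inputs have entropy at most $(K-2)\Lambda$ given $S$ and $W_{\mathcal I}$. For the second, (8) makes the users inside and outside $\mathcal I$ independent given $(X,Z_{\mathcal I})$. We may therefore condition also on the outside inputs, which leaves at most $H(S\mid X)$.

Next we claim
$$\sum_kH(Y_k\mid X)-H(Y_1,\dots,Y_K\mid X)\le\kappa.\tag{11}$$
To see this, run the same scheme with independent uniform keys. The true law of $(Y_1,\dots,Y_K,X)$ has relative entropy $\kappa$ from this reference law. Under the reference law, (8) makes the $Y_k$ independent given $X$. The left side of (11) is the least conditional relative entropy from a product law, so the chain rule gives (11).

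Let $t=\lfloor\frac12\log K\rfloor$, and let $f(m)$ be the average of $H(Y_{\mathcal I}\mid X)$ over $|\mathcal I|=m$. By (10), $0\le f(m)\le\kappa+o(\Lambda)$. Some $m\in\{1,2,4,\dots,2^{t-1}\}$ therefore satisfies $f(2m)-f(m)\le\kappa/t+o(\Lambda)$.

Split off at random $t$ disjoint blocks of $2m$ users, which is possible because $K\ge4^t$. The analogues of (11) for the blocks sum to at most $\kappa$, by subadditivity of entropy. So for random disjoint $m$-sets $\mathcal I,\mathcal J$, the average of $I(Y_{\mathcal I};Y_{\mathcal J}\mid X)$ is at most $\kappa/t$. Hence some $U=Y_{\mathcal I}$ and $V=Y_{\mathcal J}$ satisfy
$$\Delta:=3I(U;V\mid X)+2H(U+V\mid X)-H(U\mid X)-H(V\mid X)\le5\kappa/t+o(\Lambda).$$

Apply the Balog–Szemerédi–Gowers inequality given $X$. Then apply the triangle inequality and Lemma 6 given $(X,U+V)$. This yields
$$I(Z_{\mathcal I};W_{\mathcal I}\mid X,U+V)\le2C\Delta\log a.$$
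By (10), the left side is at least $\Lambda-I(U;U+V\mid X)-o(\Lambda)$. Moreover,
$$I(U;U+V\mid X)+I(V;U+V\mid X)=\Delta-I(U;V\mid X)\le\Delta.$$
Thus $\Lambda-o(\Lambda)\le(1+2C\log a)\,5\kappa/t$. Since $t\ge\frac14\log K$, letting $\delta\to0$ proves (4).

## VI. Conclusion and Future Directions

The value of a zero-sum key depends on its characteristic as well as its length. Used for another characteristic, a key symbol modulo $p$ protects at most $g(p/K)$ input bits. This is asymptotically exact for $\log K\ll p\ll K\ell$ when a constant fraction of the users is honest.

Three questions remain open.

1. For fixed $p$ and $h=\Omega(K)$, the rate lies between $\Omega(K/\log K)$ and $O(K)$. We have not closed this gap.
2. If undetected errors are allowed, our proof of (3) does not apply, and only (4) is established.
3. The scheme of Section IV has vanishing rather than zero leakage. The cost of perfect security with interaction is unknown.

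## Appendix A: The Baseline Scheme

If all users except $i$ and $j$ publish one coordinate of their keys, then $i$ and $j$ share a uniform symbol unknown to everyone else. Long strings of such symbols can be recoded into $\mathbb F_q$ with negligible loss. By [4, Theorem 1], DSA with symmetric pairwise keys has optimal rate $2/h$ per pair. Each of the $\binom K2$ pairs consumes separate coordinates of every user's key, so the baseline has $R_Z=K(K-1)/h$.
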